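# An Optimal Bound for Almost Satisfiable Quantum 2-SAT with Constant-Depth States

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how well states of constant circuit depth can approximate an almost satisfiable instance of the MAX-2-Local Hamiltonian problem on qubits. Let $H$ be a convex combination of two-qubit terms, each between $0$ and $I$, on an arbitrary graph. Suppose that its largest eigenvalue is at least $1-\varepsilon$, with $\varepsilon$ small. We show that some tensor product of one- and two-qubit states has energy $1-2^{-\Omega(\sqrt{\log(1/\varepsilon)})}$. A randomized classical algorithm finds such a state in time polynomial in the input size and $1/\varepsilon$.

This rate is optimal, up to the constant in the exponent, for the states of every fixed circuit depth. A loss polynomial in $\varepsilon$, as for classical MAX-2-SAT, would require depth $\Omega(\sqrt{\log(1/\varepsilon)})$. Under the stronger promise that a product state has energy $1-\varepsilon$, we do obtain a polynomial loss.

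## 1 Introduction

Two-local Hamiltonians on qubits behave very differently in two regimes. Computing the optimal energy is QMA-hard in general. Deciding whether all terms can be satisfied at once is the Quantum 2-SAT problem, which Bravyi solved in polynomial time [9]. A satisfiable instance even has a solution that is a tensor product of one- and two-qubit states [12]. We call such states *pair-product states*.

For classical constraints, the passage between the two regimes is well understood. Given a 2-SAT formula in which a $1-\varepsilon$ fraction of the clauses can be satisfied, Zwick's algorithm satisfies a $1-O(\varepsilon^{1/3})$ fraction [22]. Charikar, Makarychev, and Makarychev improved this to $1-O(\sqrt\varepsilon)$ [11], which matches the Unique Games hardness bound [18]. In this paper we find the corresponding rate for quantum constraints, when the solution is a pair-product state or any other state of constant depth. It is not a power of $\varepsilon$.

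### The almost satisfiable MAX-2-Local Hamiltonian problem

An instance is a Hamiltonian $H=\sum_e w_eH_e$. Each $H_e$ acts on two qubits and satisfies $0\preceq H_e\preceq I$, and the weights are nonnegative with sum 1. Let OPT be the largest eigenvalue of $H$. The instance is satisfiable if $\mathrm{OPT}=1$. We assume only that $\mathrm{OPT}\ge1-\varepsilon$, and look for a simple state whose energy is close to 1. The bound may not depend on the number of qubits, the graph, or the terms.

### Related work

Hallgren, Lee, and Parekh [17] gave a 0.328-approximation for MAX-2-Local Hamiltonian. They asked about terms that are rank 3 projectors, the quantum form of MAX-2-SAT. They also asked about output states more general than product states, and about consequences for quantum PCPs.

Parekh and Thompson obtained the ratio 0.764 for rank 3 projectors [20], and the optimal product-state ratio $1/2$ for Quantum Max Cut [21]. A fixed ratio below 1 does not give a loss that vanishes with $\varepsilon$. The product-state bound of Brandão and Harrow for regular graphs [8] has a small additive error only when the degree is large.

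The algorithms for satisfiable instances [9, 2, 6] compose constraints along paths or propagate values along them (see also [19]). They rely on exact tests for rank and for vanishing. De Beaudrap, Osborne, and Eisert [7] describe the ground spaces of frustration-free qubit systems and discuss using them to simulate almost frustration-free ones. Faisal, Natarajan, and Poremba [15] study a different neighborhood of a tractable case, in which the terms almost commute.

Classically, Barto and Kozik [5] characterized the constraint languages that have algorithms with vanishing loss. Guruswami and Zhou [16] showed that for Horn-SAT it is Unique-Games-hard to beat a loss of order $1/\log(1/\varepsilon)$.

### Our results

For $k\ge1$, let $\mathrm{loss}_k(\varepsilon)$ be the supremum, over instances with $\mathrm{OPT}\ge1-\varepsilon$, of one minus the best energy of a state of circuit depth $k$. Our main result (Corollary 16) is that for every fixed $k$,
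$$\mathrm{loss}_k(\varepsilon)=2^{-\Theta\left(\sqrt{\log(1/\varepsilon)}\right)}\qquad\text{as }\varepsilon\to0 .$$

The upper bound is attained by pair-product states (Theorem 4), and a randomized classical algorithm finds them (Theorem 13). For constants $\delta$ and $\varepsilon\le2^{-C\log^2(1/\delta)}$, distinguishing $\mathrm{OPT}\ge1-\varepsilon$ from $\mathrm{OPT}\le1-2\delta$ is therefore in BPP. There is no quantum PCP with two-qubit terms and these parameters, under classical reductions, unless $\mathrm{QMA}=\mathrm{BPP}$.

The lower bound (Theorem 15) holds on a line, with rank 3 projectors that each forbid one product vector. It limits the output states and is not a computational hardness result.

If the promise is that a *product* state has energy $1-\varepsilon$, our algorithm achieves $1-\varepsilon^{\Omega(1)}$ (Theorem 12). So the superpolynomial loss is caused by entanglement in the optimal state. We have not optimized any constants.

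The existence proof starts by measuring a sparse random set of qubits, as in [8, 4]. Afterwards, a qubit that is still mixed takes part in nearly satisfied constraints with only boundedly many other mixed qubits. We then write a classical 2-SAT formula whose variables say that a qubit lies in a cap of the Bloch sphere. Its implication chains are short, and repeated halving turns each chain into a quantum constraint. There are $O(\log(1/\delta))$ rounds of halving, each losing a factor $\mathrm{poly}(1/\delta)$, which accounts for the rate.

The algorithm rounds a semidefinite program (SDP) to a truth assignment on caps. It then changes coordinates at each undecided qubit so that the remaining constraints become rotations. The lower bound uses the East model of statistical physics [1, 13].

### Open questions

Can a polynomial-time algorithm achieve polynomial loss if it may output deeper states, or only a number? What is $\mathrm{loss}_k(\varepsilon)$ when $k$ grows as $\varepsilon\to0$? Can the loss in Theorem 12 be improved to $O(\sqrt\varepsilon)$?

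## 2 Background

### 2.1 The problem

▶ **Definition 1.** *An instance is $H=\sum_ew_eH_e$ as above, where several terms may act on the same pair of qubits. Put $h_e=I-H_e$. The* cost *of a state $\rho$ is $\sum_ew_e\operatorname{Tr}(h_e\rho)=1-\operatorname{Tr}(H\rho)$.*

A *product state* is a tensor product of one-qubit states. A state has *depth $k$* if it is prepared from a product state by $k$ layers of disjoint two-qubit gates. Gates may join any two qubits, and ancillas are allowed. Pure pair-product states have depth 1.

### 2.2 Notation

Logarithms are to base 2, and $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$. In the proofs, $\tau$ and $\delta$ are below a sufficiently small absolute constant. We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ for the operator, Frobenius, and trace norms.

Let $P$ be the set of pure states of a qubit, represented by unit vectors in $\mathbb C^2$. A nonzero vector also stands for the point of $P$ that it spans. The metric $d(x,y)=|\det(x,y)|$ on unit vectors is half the distance between their Bloch vectors. Let $B(c,r)$ be the closed ball with center $c$ and radius $r$. A *cap* is a ball or the complement of a ball. For each $\tau$ we fix a $\tau/8$-net $\mathcal N\subset P$ of size $O(\tau^{-2})$.

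A *constraint from qubit $i$ to qubit $j$* is a $2\times2$ matrix $M$. It is *normalized* if $\|M\|=1$. Its error on $x,y\in P$ is
$$M[x,y]=|\det(Mx,y)|=|Mx|\,d(Mx,y).$$
Let $h_M$ be the rank one operator with $\langle x\otimes y|h_M|x\otimes y\rangle=M[x,y]^2$. Its trace is $\|M\|_F^2$.

By the spectral theorem, each $h_e$ is a combination of at most four $h_M$, with $M$ normalized and coefficients in $[0,1]$. So an instance is also a weighted list of normalized constraints, of total weight at most 4. The cost of a product state is $\sum_M w_M\,M[x_i,x_j]^2$.

Let $M^\sharp$ be the adjugate of $M$. Then $\det(Mx,y)=\det(x,M^\sharp y)$, so $M$ from $i$ to $j$ is the same constraint as $M^\sharp$ from $j$ to $i$. For normalized $M$, the error $M[x,y]$ is at most 1 and is 2-Lipschitz in each argument. If $p$ is the least singular direction of $M$, then
$$|Mx|\ge\|M\|\,d(x,p).\tag{1}$$
A matrix $g\in SL_2(\mathbb C)$ maps balls to balls, and
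$$d(gx,gy)=\frac{d(x,y)}{|gx|\,|gy|}\le\|g\|^2d(x,y).\tag{2}$$

### 2.3 A lemma on families of caps

Both of our rounding procedures first declare some caps at each qubit to be true. The following definition lists what we need from such a choice.

▶ **Definition 2.** *Let $\tau\ge0$ and $r\in[0,1]$. A family $\mathcal F$ of subsets of $P$ is* located at $(c,r)$ *with slack $\tau$ if*

- *some member of $\mathcal F$ is contained in $B(c,r)$, and*
- *for every $p\in P$, some member has all its points at distance at least $r/2-2\tau$ from $p$.*

*A normalized $M$* connects *$\mathcal F$ to $\mathcal F'$ with slack $\tau$ if for all $D\in\mathcal F$ and $D'\in\mathcal F'$ there are $x\in D$ and $y\in D'$ with $M[x,y]\le\tau$.*

▶ **Lemma 3.** *Let $M$ connect a family located at $(c,r)$ to one located at $(c',r')$, all with slack $\tau$. Then:*

*(a) $M[c,c']\lesssim r+r'+\tau$.*

*(b) $r\,|M^\sharp c'|\lesssim r'+\tau$.*

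*(c) $rr'\lesssim|\det M|+\tau$.*

*(d) With $p$ as in (1), $r\,d(x,p)\,d(Mx,c')\lesssim r'+\tau$ whenever $Mx\ne0$.*

*(e) Let $r'+\tau\lesssim r_0\le1\le\kappa$. If a random point $x$ has $\mathbb E\,d(x,c)\lesssim\kappa r$, then $\mathbb E\,M[x,c']\lesssim\sqrt{\kappa r_0}$.*

**Proof.** For (a), use members contained in $B(c,r)$ and $B(c',r')$.

For (b), assume $M^\sharp c'\neq0$, and use a member far from $M^\sharp c'$ and a member contained in $B(c',r')$. This gives an $x$ with
$$(r/2-2\tau)\,|M^\sharp c'|\le M[x,c']\le\tau+2r' .$$

For (c), the singular value decomposition gives $M=M_1+M_2$, where $\|M_2\|=|\det M|$ and $M_1[x,y]=d(x,p)\,d(y,q)$ for two points $p,q$. If $r,r'\ge8\tau$, members far from $p$ and $q$ give $rr'/16\le\tau+|\det M|$. Otherwise $rr'\le8\tau$.

Part (d) follows from (b), because $d(x,p)\,d(Mx,c')\le M[x,c']\le|M^\sharp c'|$. Finally, (a) and (b) give $\mathbb E\,M[x,c']\lesssim\min(\kappa r+r_0,\ r_0/r)$, which proves (e). ◀

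## 3 Existence of good pair-product states

▶ **Theorem 4.** *There is an absolute constant $C$ with the following property. If $0<\delta\le1/2$ and $\mathrm{OPT}\ge1-2^{-C\log^2(1/\delta)}$, then some pure pair-product state has cost at most $\delta$.*

### The setup

Let $1/\tau$ be a large even integer. Let $\mathcal D$ consist of the balls $B(c,r)$ with $c\in\mathcal N$ and $r\in\{\tau,2\tau,\dots,1/2\}$, together with their complements. Put
$$\lambda=\tau^{30},\qquad\Delta=2\tau^{-2}\lambda^{-4},\qquad L_0=(\Delta+1)|\mathcal D|,\qquad\Lambda=\tau^{-22\lceil\log L_0\rceil},$$
$$\eta_1=\frac{\lambda}{2\Lambda},\qquad\eta=\frac{\tau^3\eta_1}{3\Lambda}.$$
We assume that some state has cost at most $\tau\eta^2=2^{-O(\log^2(1/\tau))}$, and construct a pair-product state of cost $O(\tau^{1/9})$. This implies the theorem.

For a state $\rho$ and a constraint $M$ from $i$ to $j\neq i$, define the seminorm
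$$N(M)=\sqrt{\operatorname{Tr}(h_M\rho_{ij})}.$$
Also put $\Gamma_{ij}=4\|\rho_{ij}-\rho_i\otimes\rho_j\|_F^2$. This is the sum of the squared covariances between the Pauli operators of $i$ and those of $j$.

▶ **Lemma 5.** *There are a set $V'$ of qubits and a state $\rho$ on $V'$ such that:*

- *$\sum_{j\in V'\setminus\{i\}}\Gamma_{ij}\le\tau^{-2}$ for every $i\in V'$;*
- *apart from total weight $O(\tau)$, all input constraints have both ends in $V'$ and satisfy $N(M)\le\eta$.*

**Proof.** Start from an optimal state and choose $t$ uniformly from $[0,\tau]$. Measure each qubit independently with probability $t$, in a uniformly random Pauli basis, and condition on the outcomes.

Fix a qubit $i$. For a set $T\not\ni i$, let $f(T)\in[0,1]$ be the expected squared length of the Bloch vector of $i$ after $T$ is measured. Conditioning on a $\pm1$ variable raises the expected squared mean of another variable by at least their squared covariance. Hence
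$$f(T\cup\{j\})-f(T)\ge\tfrac13\,\mathbb E\,\Gamma_{ij},$$
where $\Gamma_{ij}$ is evaluated after measuring $T$. Let $F(t)$ be the mean of $f(T)$ at measurement rate $t$. Differentiating this polynomial gives $F'(t)\ge\frac13\mathbb E\sum_{j\notin T\cup\{i\}}\Gamma_{ij}$.

Averaged over $t$, the expected sum is thus at most $3/\tau$, and it exceeds $\tau^{-2}$ with probability at most $3\tau$. Let $V'$ consist of the unmeasured qubits whose sum is at most $\tau^{-2}$. Each qubit lies outside $V'$ with probability at most $4\tau$.

Measuring other qubits preserves the expectation of $N(M)^2$. So the expected weight of constraints with unmeasured ends and $N(M)>\eta$ is at most $\tau$. Some outcome therefore loses total weight $O(\tau)$. ◀

Fix this $\rho$, and call the input constraints with both ends in $V'$ and $N(M)\le\eta$ *kept*. Write $\lambda_2$ for the second largest eigenvalue. Suppose that $|Q|\le2$ and $\varphi_Q$ is the projector on a top eigenvector of $\rho_Q$. By the gentle measurement lemma, for every set $R$ disjoint from $Q$,
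$$\|\rho_{QR}-\varphi_Q\otimes\rho_R\|_1\lesssim\sqrt{\lambda_2(\rho_Q)}.\tag{3}$$

Choose a maximal family of disjoint sets $Q\subseteq V'$ of size one or two with $\lambda_2(\rho_Q)\le\lambda$. Call these sets *frozen*, and let $W$ be the rest of $V'$. Every qubit and every pair in $W$ has $\lambda_2>\lambda$.

### Composing constraints

A *walk* is a sequence $v_0,\dots,v_L\in W$ with $v_{t-1}\ne v_t$, together with normalized constraints $M_t$ from $v_{t-1}$ to $v_t$. Qubits may repeat. Put $M_{ab}=M_b\cdots M_{a+1}$ and $M_{aa}=I$. Part (b) of the next lemma is a quantitative form of Bravyi's rule for deriving constraints [9].

▶ **Lemma 6.** *The following hold within $W$.*

*(a) For each $i$, at most $\Delta$ qubits $j\neq i$ admit a normalized $M$ from $i$ to $j$ with $N(M)\le\lambda/2$.*

*(b) For a walk of length 2 with $v_0\ne v_2$, $\;N(M_2M_1)\le N(M_1)+N(M_2)$.*

*(c) For a walk of length 3 with $v_0\ne v_3$, $\;N(M_3M_2M_1)\lesssim\lambda^{-1/2}\max_tN(M_t)$.*

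**Proof.** (a) We have $\operatorname{Tr}(h_M(\rho_i\otimes\rho_j))\ge\lambda^2$, $\operatorname{Tr}(h_M\rho_{ij})\le\lambda^2/4$, and $\|h_M\|_F\le2$. So $\Gamma_{ij}\ge\lambda^4/2$, and Lemma 5 applies.

(b) Cramer's rule gives the trilinear identity
$$\det(M_2M_1x,z)\,y=\det(M_1x,y)\,M_2^\sharp z+\det(M_2y,z)\,M_1x .$$
View it as an identity between linear maps $(\mathbb C^2)^{\otimes3}\to\mathbb C^2$. Apply it to the qubits $v_0,v_1,v_2$ of a purification of $\rho$, and take norms.

(c) If $v_0\ne v_2$ or $v_1\ne v_3$, use the argument for (b) twice. That argument needs only that the matrices have norm at most 1.

Otherwise the walk alternates between two qubits $i,j$. Its product is $T(A_1,A_2,A_3)=A_3A_2^\sharp A_1$, where $A_1=M_1$, $A_2=M_2^\sharp$, $A_3=M_3$ all go from $i$ to $j$. Polarizing $A^\sharp A=AA^\sharp=(\det A)I$ shows that $A^\sharp A'+A'^\sharp A$ and $AA'^\sharp+A'A^\sharp$ are scalars. So exchanging two adjacent arguments negates $T$, up to a bounded multiple of the third argument. Therefore
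$$T(A_1,A_2,A_3)=T_{\rm alt}(A_1,A_2,A_3)+\sum_t\alpha_tA_t,\qquad|\alpha_t|\lesssim1,$$
where $T_{\rm alt}$ is the antisymmetrization of $T$.

Let $K$ be the space of constraints that annihilate the top two eigenvectors of $\rho_{ij}$. Each $A$ is within Frobenius distance $N(A)/\sqrt\lambda$ of $K$. Since $\dim K=2$, the alternating map $T_{\rm alt}$ vanishes on $K^3$. Thus $\|T_{\rm alt}(A_1,A_2,A_3)\|_F\lesssim\lambda^{-1/2}\max_tN(A_t)$. Finally, $N\le\|\cdot\|_F$. ◀

Call a walk *stable* if $\|M_{ac}\|\ge\tau^3\|M_{ab}\|\,\|M_{bc}\|$ for all $a<b<c$.

▶ **Lemma 7.** *A stable walk of length $L\le L_0$ with $v_0\ne v_L$ satisfies*
$$N\bigl(M_{0L}/\|M_{0L}\|\bigr)\le\Lambda\max_tN(M_t).$$

**Proof.** For $L\ge2$, let $t=\lfloor L/2\rfloor$. If $v_t\notin\{v_0,v_L\}$, cut the walk at $t$. If $v_t=v_0$, cut it at $t-1$ and $t$. If $v_t=v_L$, cut it at $t$ and $t+1$. In every case each piece has distinct ends and length at most $\lceil L/2\rceil$.

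Apply Lemma 6(b) or (c) to the normalized products of the pieces. By stability, normalizing the result costs a factor of at most $\tau^{-6}$. So one round of halving costs $O(\lambda^{-1/2}\tau^{-6})\le\tau^{-22}$. There are at most $\lceil\log L_0\rceil$ rounds. ◀

### A 2-SAT formula on caps

Let $\mathcal C$ be the set of *all* normalized constraints between distinct qubits of $W$ with $N(M)\le\eta_1$, whether or not they occur in the input. Let $m_i$ be a top eigenvector of $\rho_i$. Call $i\in W$ *pinned* if $\lambda_2(\rho_i)\le\tau^{14}$.

The formula has literals $(i,D)$ for $i\in W$ and $D\in\mathcal D$. The negation of $(i,D)$ is $(i,D^c)$. There are two kinds of clauses.

- If some $M\in\mathcal C$ from $i$ to $j$ has $M[x,y]>\tau$ on all of $D\times D'$, include $\neg(i,D)\vee\neg(j,D')$.
- For each pinned $i$, choose a ball $D\in\mathcal D$ of radius $\tau$ that contains $m_i$, and include the unit clause $(i,D)$.

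Write $\ell\Rightarrow\ell'$ if the binary clauses give a chain of implications from $\ell$ to $\ell'$.

▶ **Lemma 8.** *If $(i,D)\Rightarrow(j,D')$ with $i\ne j$, then there is a normalized $M$ from $i$ to $j$ with $N(M)\le\lambda/2$ and $M[x,y]\ge\tau^3$ for all $x\in D$, $y\notin D'$.*

**Proof.** Take a shortest chain $(v_0,D_0),\dots,(v_L,D_L)$. It gives a walk with $M_t\in\mathcal C$ such that $M_t[x,y]>\tau$ for $x\in D_{t-1}$ and $y\notin D_t$. Hence $M_t$ sends $D_{t-1}$ to points at distance more than $\tau$ from $D_t^c$. Likewise $M_t^\sharp$ sends $D_t^c$ to points at distance more than $\tau$ from $D_{t-1}$. For $a\le b\le c$ with $a<c$, and for $x\in D_a$ and $y\notin D_c$, it follows that
$$M_{ac}[x,y]=|\det(M_{ab}x,\,M_{bc}^\sharp y)|\ge\tau\,|M_{ab}x|\,|M_{bc}^\sharp y|.\tag{4}$$

Every member of $\mathcal D$ contains a ball of radius $\tau$. By (1), for any matrix $A$ it therefore contains a point $x$ with $|Ax|\ge\tau\|A\|$. So (4) shows that the walk is stable.

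Now let $A=M_{0L}$ and choose $x'\in D_0$ with $|Ax'|\ge\tau\|A\|$. For $x\in D_0$ and $y\notin D_L$, applying (4) with $b=0$ and with $b=L$ gives
$$A[x,y]\ge\tau|A^\sharp y|\ge\tau A[x',y]\ge\tau^2|Ax'|\ge\tau^3\|A\| .$$

It remains to bound the length. The literals of the chain are distinct. If $L\ge L_0$, its first $L_0+1$ literals involve more than $\Delta$ qubits other than $i$. By Lemma 7, each of these has a normalized constraint from $i$ with $N\le\Lambda\eta_1=\lambda/2$. This contradicts Lemma 6(a). So $L<L_0$, and by Lemma 7 we can take $M=A/\|A\|$. ◀

▶ **Lemma 9.** *The formula is satisfiable.*

**Proof.** For distinct $i,j\in W$, call $(x,y)$ a *test pair* if $M[x,y]<\tau^3$ for every normalized $M$ from $i$ to $j$ with $N(M)\le\lambda/2$. By Lemma 8, a test pair obeys every implication from $i$ to $j$: if $(i,D)\Rightarrow(j,D')$ and $x\in D$, then $y\in D'$. By symmetry it also obeys every implication from $j$ to $i$.

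A test pair always exists. The span of the top two eigenvectors of $\rho_{ij}$ contains a product vector $x\otimes y$, because a quadratic form on $\mathbb C^2$ has a nontrivial zero. For this vector, $M[x,y]\le N(M)/\sqrt\lambda<\tau^3$.

If $i$ is pinned, then $(m_i,m_j)$ is a test pair. Indeed, (3) and $\rho_j\succeq\frac12|m_j\rangle\langle m_j|$ give $\frac12M[m_i,m_j]^2\le N(M)^2+O(\tau^7)$.

Suppose that $(i,D)\Rightarrow(i,D^c)\Rightarrow(i,D)$. The cycle passes through some $(j,E)$ with $j\ne i$. Taking contrapositives, each of $(i,D)$ and $(i,D^c)$ implies both $(j,E)$ and $(j,E^c)$. No test pair obeys this. So there is no such cycle, and the binary clauses are satisfiable [3].

Next, no unit literal $(i,D)$ implies the negation of a unit literal $(k,D')$. If $k\ne i$, such a chain contradicts the test pair $(m_i,m_k)$. If $k=i$, it passes through some $j\ne i$ and contradicts the test pair $(m_i,m_j)$.

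So the unit literals and their consequences are consistent. Set them true. This satisfies every clause that contains one of their variables. Set the other variables according to a solution of the binary clauses. ◀

### Choosing the states

**Proof of Theorem 4.** Fix a satisfying assignment. For $i\in W$, let $B(c_i,r_i)$ be a true ball of least radius, using the unit clause if $i$ is pinned. If no ball is true, put $r_i=1$ and choose any $c_i$.

The true caps at $i$ are located at $(c_i,r_i)$ with slack $\tau$. The second condition of Definition 2 is vacuous if $r_i=\tau$. Otherwise it is met by the complement of the ball of radius $\min(r_i-\tau,1/2)$ around a net point nearest to $p$. By the binary clauses, every $M\in\mathcal C$ connects the true caps at its two ends.

Put $r_0=\tau^{1/3}$ and $S=\{i\in W:r_i\ge r_0\}$. Set $x_i=c_i$ on $W\setminus S$. By Lemma 3(c),
$$|\det M|\ge\tau\quad\text{for every }M\in\mathcal C\text{ with both ends in }S.\tag{5}$$
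In particular such an $M$ has $|Mx|\ge\tau$ for all $x$.

Consider the graph on $S$ formed by the kept constraints. We claim that the normalized product along each simple path of length at most $L_0$ has $N\le\Lambda\eta$, and so lies in $\mathcal C$. By induction this holds for the proper subpaths. Then (5) shows that the path is stable, and Lemma 7 proves the claim. By Lemma 6(a), every component has at most $\Delta+1$ qubits.

In each component choose a root $o$ with largest $r_o$. If $r_o<r_0^{1/3}$, set $x_i=c_i$ throughout the component. By Lemma 3(a), its kept constraints have error $O(r_0^{1/3})$.

Otherwise let $T_i$ be the normalized product along a simple path from $o$ to $i$, with $T_o=I$. Choose $x_o\in P$ uniformly, and let $x_i$ be the point $T_ix_o$.

Consider a kept $M$ from $i$ to $j$ in this component, oriented so that $j\ne o$. Let $z$ be an eigenvalue of $T_j^{-1}MT_i$. By (5), $|z|\le1/\tau$. The constraint $A=MT_i-zT_j$ from $o$ to $j$ is singular, and Lemma 6(b) gives
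$$N(A)\le2\Lambda\eta+\Lambda\eta/\tau\le\tau^2\eta_1 .$$
If $\|A\|\ge\tau^2$, then $A/\|A\|\in\mathcal C$, contrary to (5). Hence $M[x_i,x_j]=A[x_o,x_j]/|T_ix_o|\le\tau$.

For a uniform point, $\mathbb E[1/d(x_o,p)]=2$. So Lemma 3(d), applied to $T_i$, gives $\mathbb E\,d(x_i,c_i)\lesssim r_i/r_o$. This is trivial for $i=o$. Thus every $i\in W$ has $\mathbb E\,d(x_i,c_i)\lesssim r_0^{-1/3}r_i$. By Lemma 3(e), a kept constraint in $W$ with an end outside $S$ has expected error $O(r_0^{1/3})$. So all kept constraints within $W$ have expected cost $O(\tau^{1/9})$.

Finally, give each frozen set $Q$ the state $\varphi_Q$, and give the qubits outside $V'$ arbitrary pure states. By (3), a kept constraint with both ends frozen has cost $O(\tau^{15})$.

For a kept $M$ between $Q$ and $i\in W$, let $G=\operatorname{Tr}_Q(h_M(\varphi_Q\otimes I))\succeq0$. By (3), $\operatorname{Tr}(G\rho_i)\lesssim\tau^{15}$. If $i$ is not pinned, then $\rho_i\succeq\tau^{14}I$ and $\|G\|\lesssim\tau$. If $i$ is pinned, then $\langle m_i|G|m_i\rangle\lesssim\tau^{15}$ and $d(x_i,m_i)\le\tau$. In both cases the cost is $O(\tau)$.

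The constraints that are not kept have weight $O(\tau)$, so the total expected cost is $O(\tau^{1/9})$. ◀

## 4 The algorithm and analysis

The construction of Section 3 needs access to an optimal state. We now find a comparable state efficiently. We first treat instances that have a good product state, and then reduce to this case.

### The setup

Given $\delta$, we choose new parameters:
$$r_0=\delta^7,\qquad\tau=\delta^{48},\qquad s=\tau^{34},\qquad m=1632,\qquad C_0=1+48(2m+2).$$
Then $\delta^{2m}=s^2$, $\tau r_0^{-5}=\delta^{13}$, and $\delta^{C_0}=\delta\tau^{2m+2}$. Assume for now that some product state has cost at most $\delta^{C_0}$.

### A semidefinite program relaxation

The program has vectors $u_0$ and $u_{ix}$, for qubits $i$ and points $x\in\mathcal N$. In the objective, $M$ goes from $i$ to $j$.
$$\begin{aligned}\text{Minimize}\quad&\sum_Mw_M\sum_{x,y:\ M[x,y]>\tau}u_{ix}\cdot u_{jy}&&\text{(S)}\\ \text{subject to:}\quad&|u_0|=1,\qquad\textstyle\sum_xu_{ix}=u_0,\\&u_{ix}\cdot u_{ix'}=0\ \ (x\ne x'),\qquad u_{ix}\cdot u_{jy}\ge0.\end{aligned}$$
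As usual, we ignore the exponentially small numerical error in solving the program and in sampling Gaussians.

The numbers $\mu_{ij}(x,y)=u_{ix}\cdot u_{jy}$ form a probability distribution with marginals $\mu_i(x)=|u_{ix}|^2$. For $i=j$ it is supported on the diagonal.

Moving the promised product state to the net changes each error by at most $\tau/2$. So the value of (S) is at most $4\delta\tau^{2m}$. Call $M$ *good* if $\mu_{ij}\{M[x,y]>\tau\}\le\tau^{2m}$. The other constraints have total weight at most $4\delta$.

For a cap $D$, let
$$v_{iD}=\sum_{x\in D}u_{ix}-\sum_{x\notin D}u_{ix}.$$
Take a standard Gaussian vector $\xi$, and call $D$ *true at $i$* if $v_{iD}\cdot(u_0+s\xi)>0$. This is the rounding rule of [11], applied to all caps at once. Almost surely, exactly one of $D$ and $D^c$ is true.

▶ **Lemma 10.** *Fix qubits $i,j$, possibly equal. With probability $1-O(\tau)$, all caps $D$ true at $i$ and $D'$ true at $j$ satisfy $\mu_{ij}(D\times D')>s^2$.*

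**Proof.** Fix caps with $\mu_{ij}(D\times D')\le s^2$, and let $p=\mu_{ij}(D\times D')+\mu_{ij}(D^c\times D'^c)$. Let $a,a'$ be the two inner products that decide their truth. For a standard normal variable $\gamma$,
$$a+a'=4\mu_{ij}(D\times D')-2p+2s\sqrt p\,\gamma\le4s^2+s^2\gamma^2/2 .$$
If both caps are true, then $\gamma^2>s^{-1/2}$ or $0<a\le5s^{3/2}$. Since $a$ is normal with variance $s^2$, this has probability $O(\sqrt s)$.

Caps are cut out by half-spaces of $\mathbb R^3$, so they have $O(|\mathcal N|^4)$ distinct intersections with $\mathcal N$. A union bound gives failure probability $O(\tau^{-16}\sqrt s)=O(\tau)$. ◀

Call $i$ *sound* if this event holds for $(i,i)$. Call a constraint *sound* if it is good, its ends are sound, and the event holds for $(i,j)$.

At a sound qubit any two true caps intersect. Consequently, a cap that contains a true cap is true. A sound constraint connects the true caps at its ends with slack $\tau$, because $\tau^{2m}\le s^2$.

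### Changing coordinates

For a sound qubit $i$ and $g\in SL_2(\mathbb C)$, let $R_i(g)$ be the least $r$ such that $g^{-1}B(c,r)$ is true for some $c$. The minimum exists because truth is monotone and depends only on the intersection with $\mathcal N$. The images of the true caps under $g$ are then located at $(c,R_i(g))$ with slack 0.

Let $(c_i,r_i)$ be such a location for $g=I$. Let $S$ be the set of sound qubits with $r_i\ge r_0$. The construction below is in the spirit of the conformal barycenter of Douady and Earle [14].

▶ **Lemma 11.** *In time $\mathrm{poly}(1/\delta)$ per qubit, one can compute $g_i\in SL_2(\mathbb C)$ for $i\in S$ with the following properties. Let $X_i(x)$ be the Bloch vector of the point $g_ix$.*

*(a) $R_i(g_i)\gtrsim1$ and $\|g_i\|^2\lesssim1/r_i$.*

*(b) For each sound $M$ from $i\in S$ to $j\in S$, there is a rotation $O$ such that for all $x,y\in P$,*
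$$M[x,y]\le\tau\ \Longrightarrow\ |OX_i(x)-X_j(y)|\lesssim\delta^{13},\tag{6}$$
$$M[x,y]\lesssim\delta^{-7}\bigl(|OX_i(x)-X_j(y)|+\delta^{13}\bigr).\tag{7}$$

**Proof.** Apply (2), and apply Lemma 3(c) with slack 0 to $h/\|h\|$. For all $g,h\in SL_2(\mathbb C)$ this gives
$$\|h\|^{-2}R_i(g)\le R_i(hg)\le\|h\|^2R_i(g),\qquad R_i(g)\,R_i(hg)\lesssim\|h\|^{-2}.\tag{8}$$

We first find $g_i^*$ with $R_i(g_i^*)\ge1/12$. Suppose that $R=R_i(g)\in(0,1/12)$, attained at center $c$. Let $h=\operatorname{diag}(1/2,2)$ in the basis $c,c^\perp$.

If $R'=R_i(hg)<1/12$, the ball attaining $R'$ meets $hB(c,R)\subseteq B(c,4R)$, so it lies in $B(c,1/2)$. On that set $h^{-1}$ contracts distances by a factor of at least 3, by (2). Hence $R\le R'/3$. So in all cases $R_i(hg)\ge\min(3R,1/12)$. Iterating from $g=I$ gives $g_i^*$.

With $dg$ the Haar measure, which is invariant on both sides, define
$$\chi_i(g)=\max\bigl(R_i(g)-\tfrac1{24},\,0\bigr),\qquad A_i=\int\chi_i(g)\,g^\dagger g\,dg,\qquad g_i=\frac{A_i^{1/2}}{(\det A_i)^{1/4}} .$$
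By (8), $\chi_i(hg_i^*)$ vanishes unless $\|h\|\lesssim1$, and it is at least $1/72$ when $\|h\|^2\le3/2$. So $A_i$ lies between two constant multiples of $g_i^{*\dagger}g_i^*$. Hence $\|g_i(g_i^*)^{-1}\|\lesssim1$, and (8) gives (a).

For (b), Lemma 3(c) gives $|\det M|\gtrsim r_0^2$. So $\hat M=M/\sqrt{\det M}$ has $\|\hat M\|^2\lesssim r_0^{-2}$. By (8), if $\chi_j(g)$ or $\chi_i(g\hat M)$ is nonzero, then $\|g\|^2\lesssim r_0^{-3}$. For such $g$,
$$M[x,y]\le\tau\ \Longrightarrow\ d(g\hat Mx,gy)\le\|g\|^2\tau/|\det M|\lesssim\delta^{13}.\tag{9}$$

Suppose that $(g\hat M)^{-1}B(c,r)$ is true at $i$. Then $g^{-1}B(c,r+O(\delta^{13}))$ is true at $j$: otherwise its complement is true, and (9) contradicts the fact that $M$ connects the true caps. The same argument works from $j$ to $i$. So
$$|R_i(g\hat M)-R_j(g)|\lesssim\delta^{13}.$$
In particular $R_j(g)\ge1/48$ for these $g$, and $\|g(g_j^*)^{-1}\|\lesssim1$. Therefore
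$$(\hat M^\dagger)^{-1}A_i\hat M^{-1}-A_j=\int\bigl(\chi_i(g\hat M)-\chi_j(g)\bigr)\,g^\dagger g\,dg$$
lies between $\pm O(\delta^{13})A_j$. This means that $g_j\hat Mg_i^{-1}$ is within $O(\delta^{13})$ of a unitary. Let $O$ be the rotation of that unitary.

Now (6) follows from the estimate (9) with $g=g_j$. Inequality (7) follows from
$$M[x,y]\le d(\hat Mx,y)\le\|g_j\|^2\,d(g_j\hat Mx,g_jy).$$

The proof needs $A_i$ only up to a factor $1\pm O(\delta^{13})$. By (8), its integrand is supported on $\|g\|^2\lesssim1/r_0$ and has Lipschitz constant $\mathrm{poly}(1/\delta)$. Also, $R_i(g)$ can be approximated by trying centers and radii on a grid. So a Riemann sum of size $\mathrm{poly}(1/\delta)$ suffices. ◀

### The algorithm for product states

In the new coordinates we can round by a Gaussian projection. The projection must avoid the direction that $g_i^{-1}$ magnifies. To ensure this, we give more weight to points that lie off the main axis of the distribution. For $i\in S$ and independent $x,x'\sim\mu_i$, define
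$$q_i=\bigl(\mathbb E_{x,x'}|X_i(x)\times X_i(x')|^{2m}\bigr)^{1/2m},$$
and, if $q_i>0$,
$$f_i(x)=q_i^{-m}\bigl(\mathbb E_{x'}|X_i(x)\times X_i(x')|^{2m}\bigr)^{1/2}.$$

■ **Algorithm 1** Rounding to a product state.

1. Solve (S).
2. Sample $\xi$. Find the sound qubits, their locations $(c_i,r_i)$, and the set $S$.
3. Compute $g_i$ and $q_i$ for $i\in S$.
4. Pick $t$ uniformly from $[\delta^3,2\delta^3]$. Call $i\in S$ *active* if $q_i\ge t$.
5. Sample a new standard Gaussian vector $\xi'$. For each active $i$, put $Z_i=\sum_xf_i(x)\,(u_{ix}\cdot\xi')\,X_i(x)$, and choose $x_i\in P$ with $X_i(x_i)=Z_i/|Z_i|$.
6. Put $x_i=c_i$ at the other sound qubits, and choose $x_i$ arbitrarily elsewhere. Output $\bigotimes_ix_i$.

▶ **Theorem 12.** *Algorithm 1 runs in time polynomial in the input size and $1/\delta$. If some product state has cost at most $\delta^{C_0}$, its output has expected cost $O(\delta)$.*

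**Proof.** Soundness and locations are found by listing the polynomially many intersections of caps with $\mathcal N$. With Lemma 11, this gives the running time. The expected weight of constraints that are not sound is $O(\delta)$. Fix $\xi$. We prove three estimates.

*Inactive qubits of $S$ have $r_i\lesssim\delta$.* Some $x_0$ has $\mathbb E_x|X_i(x)\times X_i(x_0)|^{2m}\le q_i^{2m}$. By Markov's inequality, outside a set of measure $\delta^{2m}=s^2$, the point $g_ix$ is within $q_i/\delta$ of $g_ix_0$ or of its antipode.

By (2) and Lemma 11(a), two balls of radius $O(q_i/(\delta r_i))$ therefore cover all but $s^2$ of $\mu_i$. By soundness their complements are not both true, so one of the balls is true. This gives $r_i^2\lesssim q_i/\delta\lesssim\delta^2$.

*An active qubit has $d(x_i,c_i)\lesssim\delta^{-5}r_i$ with probability $1-O(\delta)$.* Write $X=X_i(x)$, $X'=X_i(x')$ and $a=|X\times X'|$. For every unit vector $n$ we have $a\le|X\times n|+|X'\times n|$. By symmetry between $x$ and $x'$,
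$$\mathbb E|Z_i\times n|^2=q_i^{-2m}\,\mathbb E\bigl[a^{2m}|X\times n|^2\bigr]\ge\tfrac14q_i^{-2m}\,\mathbb E\,a^{2m+2}\ge\tfrac14q_i^2 .$$
Also $\mathbb E|Z_i|^2=1$. Since $Z_i$ is Gaussian, with probability $1-O(\delta)$ we have $|Z_i\times n|\ge\delta q_i\ge\delta^4$ and $\delta\le|Z_i|\le1/\delta$.

Let $n$ be the Bloch vector of the least singular direction $p$ of $g_i^{-1}$. On this event $d(g_ix_i,p)\gtrsim\delta^5$. The estimate follows from Lemma 3(d), applied with slack 0 to $g_i^{-1}/\|g_i\|$, and from $R_i(g_i)\gtrsim1$.

*For a sound constraint within $S$, $|q_i-q_j|\lesssim\delta^{13}$. If both ends are active, then $\mathbb E|OZ_i-Z_j|^2\lesssim\delta^{20}$.* Draw $(x,y)$ and $(x',y')$ independently from $\mu_{ij}$. Let $\|\cdot\|_{L^p}$ refer to this distribution, and put $b=|X_j(y)\times X_j(y')|$. By (6) and goodness,
$$\|OX_i(x)-X_j(y)\|_{L^{2m}}\lesssim\delta^{13}.$$
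Hence $|q_i-q_j|\le\|a-b\|_{L^{2m}}\lesssim\delta^{13}$.

Suppose that both ends are active. The variables $a/q_i$ and $b/q_j$ have $L^{2m}$ norm 1. The triangle inequality and Hölder's inequality give
$$\|f_i(x)-f_j(y)\|_{L^2}\le\|(a/q_i)^m-(b/q_j)^m\|_{L^2}\le2m\,\|a/q_i-b/q_j\|_{L^{2m}}\lesssim\delta^{10}.$$
Since $\|f_j\|_{L^2}=1$ and $f_j\le q_j^{-m}$, we also have
$$\|f_j(y)\,(OX_i(x)-X_j(y))\|_{L^2}\lesssim\delta^{13}+(\tau/q_j)^m\lesssim\delta^{13}.$$
The estimate follows, because
$$\mathbb E|OZ_i-Z_j|^2=\|f_i(x)\,OX_i(x)-f_j(y)\,X_j(y)\|_{L^2}^2 .$$

Now take a sound constraint. We show that its error is $O(\delta)$ with probability $1-O(\delta)$.

- If an end lies outside $S$, condition on the event in the second estimate if the other end is active. Lemma 3(e) with $\kappa=\delta^{-5}$ gives error $O(\sqrt{\delta^{-5}r_0})=O(\delta)$.
- If both ends are inactive qubits of $S$, use the first estimate and Lemma 3(a).
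- If both ends lie in $S$, the probability that exactly one is active is $O(\delta^{10})$.
- If both ends are active, then $|OZ_i-Z_j|\le\delta^9$ and $|Z_i|\ge\delta$ with probability $1-O(\delta)$. The two directions then differ by $O(\delta^8)$, and (7) gives error $O(\delta)$.

Summing over the constraints proves the theorem. ◀

### Finding the entangled pairs

Merge the terms on each pair of qubits, so that each edge $e$ has one weight $w_e$ and one term $0\preceq h_e\preceq I$. Let $\deg(i)=\sum_{e\ni i}w_e$ and $\zeta=\delta^{C_0+1}$.

Using a net, estimate to within $\zeta$ the least cost of a product state on each $h_e$. Call $e$ *rigid* if the estimate is at least $2\zeta$. So every product state costs at least $\zeta$ on a rigid edge, and some product state costs at most $3\zeta$ on any other edge. Call $e=\{i,j\}$ *heavy* if $w_e\ge\zeta\max(\deg(i),\deg(j))$.

■ **Algorithm 2** Rounding to a pair-product state.

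1. Choose a maximal matching $\mathcal M$ of heavy rigid edges, and let $U$ be its set of qubits.
2. Delete the rigid edges and the edges with both ends in $U$. For each remaining edge $e$ with an end $i\in U$, replace $h_e$ by $\frac12I_i\otimes\operatorname{Tr}_ih_e$.
3. Run Algorithm 1 on the resulting constraints.
4. Keep its output outside $U$. On each $e\in\mathcal M$, place a lowest eigenvector of $h_e$.

▶ **Theorem 13.** *There are an absolute constant $C$ and a randomized classical algorithm with the following property. Given an instance and $0<\delta\le1/2$, it outputs a pair-product state in time polynomial in the input size and $1/\delta$. If $\mathrm{OPT}\ge1-2^{-C\log^2(1/\delta)}$, the expected energy of the output is at least $1-\delta$.*

**Proof.** It suffices to show that Algorithm 2 has expected cost $O(\delta)$, since we can then replace $\delta$ by a fixed power of it. By Theorem 4, some pure pair-product state $\sigma$ has cost at most $\zeta^{10}$. Put $\operatorname{cost}(e)=\operatorname{Tr}(h_e\sigma)$.

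Call a two-qubit factor of $\sigma$ a *bond* if its one-qubit marginals are at least $\zeta^4I$. For a qubit outside the bonds, let $y_i$ be the top eigenvector of $\sigma_i$. Every factor that is not a bond is within trace distance $O(\zeta^2)$ of the product of its $y_i$.

Call a rigid edge *failed* if it is not a bond. Such an edge has $\operatorname{cost}(e)\ge\zeta/2$, so the failed edges have weight at most $2\zeta^9$. Let $U_0$ be the set of ends of heavy failed edges. The edges that touch $U_0$ have weight at most $4\zeta^8$, and we disregard them. Every qubit of $U\setminus U_0$ lies in a bond that belongs to $\mathcal M$.

We bound the cost of the modified instance. Extend $y$ to the bonds, using a product state of cost at most $3\zeta$ on each bond that is a non-rigid edge, and arbitrary states on the others. Consider an edge $e=\{i,k\}$ that is not a bond.

- If neither end lies in a bond, then $y$ has cost at most $\operatorname{cost}(e)+O(\zeta^2)$ on $e$.
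- If only $i$ lies in a bond, then $\langle y_k|\operatorname{Tr}_ih_e|y_k\rangle\le2\zeta^{-4}\operatorname{cost}(e)$. This bounds the cost of $y$ on $e$, whether or not $e$ was modified.
- If both ends lie in bonds, then $\operatorname{Tr}h_e\le\zeta^{-8}\operatorname{cost}(e)$.

So $y$ has cost $O(\zeta)\le\delta^{C_0}$ on the modified instance. By Theorem 12, Step 3 has expected cost $O(\delta)$. Restoring a modified term and overwriting its end in $U$ gives at most twice its cost in Step 3.

It remains to treat the deleted edges. Those in $\mathcal M$ cost no more than they do in $\sigma$. The non-rigid edges inside $U\setminus U_0$ contribute $O(\zeta^2)$, by the third case above.

A rigid edge outside $\mathcal M$ is failed or is a bond. The bonds are disjoint, so those that are not heavy have weight at most $\zeta\sum_i\deg(i)=2\zeta$. A heavy rigid bond outside $\mathcal M$ meets an edge of $\mathcal M$, by maximality. That edge is failed, so the bond touches $U_0$. All deleted edges together therefore contribute $O(\zeta)$. ◀

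## 5 A matching lower bound with tensor product constraints

Our instance is the East model with one extra boundary term. The small spectral gap of this model [1] comes from the following game. The same logarithmic bound appears in the Nullstellensatz degree of the induction principle [10].

A configuration is a set of occupied positions in $\{1,2,\dots\}$, and it is initially empty. A move toggles position 1, or toggles position $t+1$ when $t$ is occupied. Every move is reversible. The next lemma is known, and we include the short proof.

▶ **Lemma 14** ([13]). *If at most $m$ positions are occupied at any time, then position $2^m$ is never occupied.*

**Proof.** We use induction on $m$, the case $m=0$ being clear. Let $J=\{1,\dots,2^{m-1}\}$.

Consider a maximal period during which some position to the right of $J$ is occupied. At its start, position $2^{m-1}$ is occupied. Throughout the period, $J$ has at most $m-1$ occupied positions. If $J$ became empty, reversing the moves in $J$ would contradict the induction hypothesis.

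So at all times at most $m-1$ positions to the right of $J$ are occupied. The moves there form a legal play, shifted by $2^{m-1}$. By induction it does not reach $2^{m-1}+2^{m-1}$. ◀

Call two qubits *correlated* in $\rho$ if $\rho_{ij}\ne\rho_i\otimes\rho_j$.

▶ **Theorem 15.** *For every integer $m\ge2$ there is an instance on a line of $2^m$ qubits, with equal weights, in which each $h_e$ is a tensor product of two rank 1 projectors, such that:*

*(a) $\mathrm{OPT}\ge1-2^{-m^2}$.*

*(b) For each integer $k\ge0$, every state in which each qubit is correlated with fewer than $2^k$ others has energy at most $1-2^{-(4k+10)m}$.*

**Proof.** Let $L=2^m$, $\theta=2^{-m}$, and $|\phi\rangle=|1\rangle-\theta|0\rangle$. Let $\Pi$ be the projector on $\phi$. The cost terms are
$$\Pi_1,\qquad|1\rangle\langle1|_t\otimes\Pi_{t+1}\quad(1\le t<L),\qquad|1\rangle\langle1|_L .$$
Split each of the two end terms into two, using a basis of the neighboring qubit. This gives $L+3$ terms of the required form.

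(a) Let $\mathcal R$ be the set of configurations reachable with at most $m$ occupied positions at a time, and put
$$\Psi=\sum_{T\in\mathcal R}\theta^{|T|}\,|T\rangle .$$
Then $|\Psi|\ge1$. By Lemma 14, the last term annihilates $\Psi$.

Every other term compares pairs $T$ and $T\cup\{t+1\}$ that differ by a legal move. If both are in $\mathcal R$, their contributions cancel. If exactly one is in $\mathcal R$, then it is $T$, and $|T|=m$. So each term has cost at most $\binom Lm\theta^{2m+2}\le2^{-m^2}$.

(b) Let $\Phi$ be a purification of the state. Define
$$y_t=\|\langle1|_t\,\Phi\|,\qquad e(0,t)=\|\langle\phi|_t\,\Phi\|,\qquad e(s,t)=\|\langle1|_s\langle\phi|_t\,\Phi\|\quad(1\le s<t).$$
Let $\gamma$ be the largest of $y_L$ and the numbers $e(t,t+1)$, $0\le t<L$. The cost is at least $\gamma^2/(2(L+3))$.

For $0\le s<u<t$, expand qubit $u$ in the standard basis and use $\langle0|=(\langle1|-\langle\phi|)/\theta$. This gives
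$$e(s,t)\le e(u,t)+\frac{e(u,t)+\sqrt2\,e(s,u)}{\theta}\le\frac4\theta\max\bigl(e(s,u),e(u,t)\bigr).$$
So $e(s,t)\le(4/\theta)^k\gamma$ whenever $t-s\le2^k$. The same identity gives $\theta\le2y_t+e(0,t)$.

Suppose that $\gamma\le(\theta/4)^{k+2}$. Then $e(s,t)\le\theta^2/16$ whenever $t-s\le2^k$. We show by induction on $t$ that $e(0,t)\le\theta/4$, and hence that $y_t\ge\theta/4$.

This is immediate for $t\le2^k$. For larger $t$, one of the $2^k$ preceding qubits, say $s$, is not correlated with $t$. Then $e(s,t)=y_s\,e(0,t)$, which gives $e(0,t)\le\theta/4$.

It follows that $\gamma\ge y_L\ge\theta/4$, a contradiction. Hence $\gamma>(\theta/4)^{k+2}\ge2^{-2m(k+2)}$. Since $2(L+3)\le2^{2m}$, the cost is at least $2^{-(4k+10)m}$. ◀

Disjoint copies give arbitrarily large instances with the same bounds.

▶ **Corollary 16.** *There are absolute constants $c,C>0$ such that, for every $k\ge1$ and all sufficiently small $\varepsilon>0$,*
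$$2^{-Ck\sqrt{\log(1/\varepsilon)}}\ \le\ \mathrm{loss}_k(\varepsilon)\ \le\ 2^{-c\sqrt{\log(1/\varepsilon)}} .$$
*In particular, $\mathrm{loss}_k(\varepsilon)\le\varepsilon^{\Omega(1)}$ requires $k=\Omega(\sqrt{\log(1/\varepsilon)})$.*

**Proof.** The upper bound is Theorem 4. In a circuit of depth $k$, each output depends on at most $2^k$ inputs, and each input affects at most $2^k$ outputs. So each qubit is correlated with fewer than $2^{2k}$ others. Apply Theorem 15 with $m=\lceil\sqrt{\log(1/\varepsilon)}\,\rceil$. ◀

## References

1. D. Aldous and P. Diaconis. The asymmetric one-dimensional constrained Ising model: rigorous results. *Journal of Statistical Physics*, 107, 2002.
2. I. Arad, M. Santha, A. Sundaram, and S. Zhang. Linear time algorithm for quantum 2SAT. arXiv:1508.06340.
3. B. Aspvall, M. Plass, and R. Tarjan. A linear-time algorithm for testing the truth of certain quantified Boolean formulas. *Information Processing Letters*, 8, 1979.
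4. B. Barak, P. Raghavendra, and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. In *FOCS*, 2011.
5. L. Barto and M. Kozik. Robustly solvable constraint satisfaction problems. *SIAM Journal on Computing*, 45, 2016.
6. N. de Beaudrap and S. Gharibian. A linear time algorithm for quantum 2-SAT. arXiv:1508.07338.
7. N. de Beaudrap, T. Osborne, and J. Eisert. Ground states of unfrustrated spin Hamiltonians satisfy an area law. arXiv:1009.3051.
8. F. Brandão and A. Harrow. Product-state approximations to quantum states. *Communications in Mathematical Physics*, 342, 2016.
9. S. Bravyi. Efficient algorithm for a quantum analogue of 2-SAT. arXiv:quant-ph/0602108.
10. S. Buss and T. Pitassi. Good degree bounds on Nullstellensatz refutations of the induction principle. *Journal of Computer and System Sciences*, 57, 1998.
11. M. Charikar, K. Makarychev, and Y. Makarychev. Near-optimal algorithms for maximum constraint satisfaction problems. *ACM Transactions on Algorithms*, 5, 2009.
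12. J. Chen, X. Chen, R. Duan, Z. Ji, and B. Zeng. No-go theorem for one-way quantum computing on naturally occurring two-level systems. arXiv:1004.3787.
13. F. Chung, P. Diaconis, and R. Graham. Combinatorics for the East model. *Advances in Applied Mathematics*, 27, 2001.
14. A. Douady and C. Earle. Conformally natural extension of homeomorphisms of the circle. *Acta Mathematica*, 157, 1986.
15. I. Faisal, A. Natarajan, and A. Poremba. Rounding almost commuting Hamiltonians. arXiv:2605.26096.
16. V. Guruswami and Y. Zhou. Tight bounds on the approximability of almost-satisfiable Horn SAT and exact hitting set. *Theory of Computing*, 8, 2012.
17. S. Hallgren, E. Lee, and O. Parekh. An approximation algorithm for the MAX-2-Local Hamiltonian problem. In *APPROX/RANDOM*, 2020.
18. S. Khot, G. Kindler, E. Mossel, and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM Journal on Computing*, 37, 2007.
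19. C. Laumann, R. Moessner, A. Scardicchio, and S. Sondhi. Phase transitions and random quantum satisfiability. arXiv:0903.1904.
20. O. Parekh and K. Thompson. Beating random assignment for approximating quantum 2-local Hamiltonian problems. arXiv:2012.12347.
21. O. Parekh and K. Thompson. An optimal product-state approximation for 2-local quantum Hamiltonians with positive terms. arXiv:2206.08342.
22. U. Zwick. Finding almost-satisfying assignments. In *STOC*, 1998.
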